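# A short proof of the weak-instrument limit of robust overidentification tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overidentification tests have non-standard null distributions when instruments are weak. Lane and Windmeijer (2025) obtain the limit of the heteroskedasticity-robust score statistic, which covers the Hansen $J$-test and the Kleibergen–Paap ($KP$) test. Their derivation passes through the limits of the first-stage estimators, an auxiliary coefficient and its sandwich variance. We show that none of these limits is needed. The first stage enters the statistic through a projection that fixes the residual vector and does not increase length. These two facts give the theorem for 2SLS and LIML together.

**Keywords:** Robust score test, weak instruments, heteroskedasticity, LIML

## 1 Introduction

Instrumental variables (IV) estimates are routinely reported with a test of the overidentifying restrictions. Under heteroskedasticity, the usual choice is the $J$-test of Hansen (1982), and the rank test of Kleibergen and Paap (2006) is an alternative. Windmeijer (2024) shows that both are versions of one robust score test, evaluated at 2SLS and at LIML respectively. With weak instruments these estimators are inconsistent, and the $\chi^2$ approximation fails.

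In this paper we give a short proof of the weak-instrument limit of this statistic, which is Theorem 3.7 of Lane and Windmeijer (2025), LW hereafter. We keep their generality: any fixed numbers of regressors and overidentifying instruments, unrestricted heteroskedasticity, and either estimator.

Staiger and Stock (1997) introduce the asymptotic framework and treat the homoskedastic tests. Montiel Olea and Pflueger (2013) give the limits of 2SLS and LIML without homoskedasticity. The proof in LW, which is the only one we know for the robust score statistic, starts from four lemmas on sample moments, the LIML root, the structural estimators and the first-stage estimators. It then finds the limits of a projected Gram matrix, an auxiliary regression coefficient and a sandwich variance, and cancels the common factors.

The laborious objects in that route all come from the first stage, whose LIML limit is a nonlinear function of several dependent random matrices. We never take this limit. An exact orthogonality removes the first stage from the score, and a norm inequality removes it from the error in the variance. What remains is the usual continuous mapping argument for the structural estimator, which we give in full. The orthogonality and the inequality also justify two steps that LW use without proof: dropping the projection from the LIML score, and replacing the regressors by the first-stage errors in the variance.

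The orthogonality itself is not new. It expresses the IV interpretation of maximum likelihood in Hausman (1975); see also Pagan (1979) and Windmeijer (2024). Londschien (2025, Lemma 7 and Proposition 12) gives closely related formulae for LIML, using the adjusted regressors of Kleibergen (2002). We verify it directly, with no likelihood calculation or matrix inversion formula.

Section 2 sets out the model and the statistic. Section 3 states the theorem, followed by a supplementary result that checks its high-level conditions. Proofs are in the Appendix.

## 2 Model, estimators and test statistic

The model is
$$
y=X\beta+u,\qquad X=Z\Pi+V,
$$
with $k_x$ endogenous regressors and $k_z$ instruments. The rows $z_i'$ of $Z$ and $e_i'=(u_i,v_i')$ of $[u\ \ V]$ are the first $n$ terms of a sequence of observations. Write $W=[y\ \ X]$. Let $P_A$ be the orthogonal projector onto the column space $\operatorname{col}(A)$, let $M_A=I-P_A$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm.

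**Assumption 2.1.** *The dimensions $k_z>k_x$ are fixed, and $Q_n=Z'Z/n\overset{p}{\to}Q$, a positive definite matrix.*

**Assumption 2.2.** *(a) $Z'[u\ \ V]/\sqrt n\overset{d}{\to}[\Psi_u\ \ \Psi_V]$, whose vectorisation is $N(0,\Omega_Z)$ with $\Omega_Z=\mathbb E[e_ie_i'\otimes z_iz_i']$.*

*(b) For LIML, $W'W/n$ converges in probability to the nonsingular variance matrix of the reduced-form errors $(u_i+v_i'\beta,\ v_i')'$.*

These conditions are taken from LW, who impose (b) in the text preceding their Lemma 3.3. It is convenient to work with $U=[u\ \ X]$, obtained from $W$ by subtracting $X\beta$ from the first column. Then (b) reads
$$
\Sigma_n=U'U/n\overset{p}{\to}\Sigma=\mathbb E[e_ie_i'],\qquad \Sigma\text{ positive definite}.
$$

### 2.1 Estimators

The two estimators are
$$
\hat\beta=[X'(P_Z-\hat\alpha I)X]^{-1}X'(P_Z-\hat\alpha I)y. \tag{2.1}
$$
For 2SLS, $\hat\alpha=0$. For LIML, $\hat\alpha$ is the smallest root of $|W'(P_Z-\alpha I)W|=0$, and this root is unchanged if $W$ is replaced by $U$. With $\hat u=y-X\hat\beta$, the first-stage fit is $\hat X=Z\hat\Pi$, where
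$$
\hat\Pi_{2SLS}=(Z'Z)^{-1}Z'X,\qquad \hat\Pi_L=(Z'M_{\hat u}Z)^{-1}Z'M_{\hat u}X. \tag{2.2}
$$

### 2.2 The robust score statistic

Let $Z_2=ZE_2$ consist of the last $k_z-k_x$ instruments, where $E_2$ is the corresponding selection matrix. Let $\tilde Z_2=M_{\hat X}Z_2$ have rows $\tilde z_i'$. The statistic is
$$
S_r(\hat\beta)=s_n'\hat\Omega_n^{-1}s_n,\qquad s_n=\frac{\tilde Z_2'\hat u}{\sqrt n},\qquad \hat\Omega_n=\frac1n\sum_{i=1}^n\hat u_i^2\tilde z_i\tilde z_i'. \tag{2.3}
$$
It may be given any value when a required inverse does not exist. The proof shows that the probability of this event tends to zero.

## 3 Limits under heteroskedastic weak instruments

**Assumption 3.1.** *$\Pi=C/\sqrt n$ for a fixed matrix $C$.*

LW also require $C$ to have full column rank, which we do not use.

To describe the limit of the estimator, take a $k_z\times(1+k_x)$ matrix $G$ and put
$$
K=G'Q^{-1}G-a\Sigma,\qquad f(G,Q,\Sigma)=K_{22}^{-1}K_{21}. \tag{3.1}
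$$
Here $K$ is partitioned after its first row and column. For LIML, $a$ is the smallest eigenvalue of $\Sigma^{-1/2}G'Q^{-1}G\Sigma^{-1/2}$. For 2SLS, $a=0$ and the argument $\Sigma$ is ignored. From now on,
$$
G=[\Psi_u\ \ \ QC+\Psi_V],\qquad \tilde\beta^*=f(G,Q,\Sigma).
$$
Written out, $\tilde\beta^*$ is the expression in equation (3.7) of LW for 2SLS, and in their (3.8) for LIML.

We need one finite-sample lemma.

**Lemma 3.2.** *Let $Z'Z$ and $X'(P_Z-\hat\alpha I)X$ be nonsingular. For LIML, also let $W'W$ be nonsingular and $\hat\alpha<1$. Then $\hat\Pi$ is well defined and $\hat X'\hat u=0$. For LIML, $\hat X=P_ZM_{\hat u}X$.*

Thus $M_{\hat X}$ fixes $\hat u$ for both estimators, and the score is just $Z_2'\hat u/\sqrt n$.

### 3.1 The overidentification tests

Write $d_n=\hat\beta-\beta$.

**Assumption 3.3.** *Jointly with the convergence in Assumption 2.2(a),*
$$
\frac1n\sum_{i=1}^n\Big(u_i^2\,\tilde z_i\tilde z_i',\ \ u_i(v_i'd_n)\,\tilde z_i\tilde z_i',\ \ (v_i'd_n)^2\,\tilde z_i\tilde z_i'\Big)\overset{d}{\to}(\Omega_1,\Omega_2,\Omega_3).
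$$
*Define $\Omega=\Omega_1-2\Omega_2+\Omega_3$.*

This is Assumption 3.6 of LW, and $\Omega$ is their $\Omega_{\tilde Z_2\hat u}$. They list the limits separately, the first as a limit in probability. Their conclusion is a function of all these limits, so it has a definite distribution only when they are understood jointly. Their conclusion also contains the inverses of $K_{22}$ and $\Omega$, and so presupposes that these exist almost surely. We make both conventions explicit, and verify them from primitive conditions in Section 3.2.

Put $Q_2=QE_2$, $\Psi_{2,u}=E_2'\Psi_u$ and $\Psi_{2,V}=E_2'\Psi_V$.

**Theorem 3.4** (LW, Theorem 3.7). *Let $\hat\beta$ be 2SLS or LIML. Let Assumptions 2.1, 2.2, 3.1 and 3.3 hold, with $K_{22}$ and $\Omega$ almost surely nonsingular. Then*
$$
S_r(\hat\beta)\overset{d}{\to}\big[\Psi_{2,u}-(Q_2'C+\Psi_{2,V})\tilde\beta^*\big]'\,\Omega^{-1}\big[\Psi_{2,u}-(Q_2'C+\Psi_{2,V})\tilde\beta^*\big]. \tag{3.2}
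$$

Windmeijer (2024) proves that the two-step $J$-statistic with a 2SLS first step equals $S_r(\hat\beta_{2SLS})$, and that the $KP$-statistic for the hypothesis that the reduced-form coefficient matrix has rank $k_x$ equals $S_r(\hat\beta_L)$. Corollary 3.8 of LW follows at once.

**Corollary 3.5.** *Under the conditions of Theorem 3.4, $J$ and $KP$ have the limit (3.2), with $\tilde\beta^*$ and $\Omega$ formed from 2SLS and LIML respectively.*

### 3.2 Primitive conditions

The following supplement plays no part in the proof of Theorem 3.4. It shows that an ordinary law of large numbers can replace Assumption 3.3, and it identifies $\Omega$.

Let $b=(1,-\tilde\beta^{*\prime})'$ and $E_X=[0\ \ I_{k_x}]'$. Put $R=E_X$ for 2SLS and $R=(I-bb'\Sigma/b'\Sigma b)E_X$ for LIML, and define
$$
\tilde\Pi=Q^{-1}GR,\qquad L=E_2-\tilde\Pi(\tilde\Pi'Q\tilde\Pi)^{-1}\tilde\Pi'QE_2. \tag{3.3}
$$

**Proposition 3.6.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Suppose that $\Omega_Z$ is positive definite and $T_n=n^{-1}\sum_ie_ie_i'\otimes z_iz_i'\overset{p}{\to}\Omega_Z$. Then Assumption 3.3 holds, $K_{22}$ and $\Omega$ are almost surely nonsingular, and*
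$$
\Omega=L'(b'\otimes I_{k_z})\,\Omega_Z\,(b\otimes I_{k_z})L. \tag{3.4}
$$

In particular, under Assumption 3.1 the limit (3.2) holds for i.i.d. data whenever $\mathbb E[z_ie_i']=0$ and $Q$, $\Sigma$ and $\Omega_Z$ are finite and positive definite.

## 4 Conclusion

The weak-instrument limit of the robust score test can be derived without any asymptotic theory for the first-stage estimator. The projection $M_{\hat X}$ is used twice: it fixes $\hat u$, which simplifies the score, and it is a contraction, which controls the variance. Both properties hold for 2SLS and for LIML, so one argument covers $J$ and $KP$.

# Appendix

## A Proofs for the main result

**Proof of Lemma 3.2.** For 2SLS, $\hat X'\hat u=0$ is the normal equation.

For LIML, $W'(P_Z-\hat\alpha I)W$ is singular and its lower right block is not. It therefore has a null vector $(1,-c')'$, and its last $k_x$ rows give $c=\hat\beta$. Hence
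$$
w'P_Z\hat u=\hat\alpha\,w'\hat u\qquad\text{for all }w\in\operatorname{col}(W). \tag{A.1}
$$
Taking $w=\hat u\ne0$ and using $\hat\alpha<1$ shows that $\hat u\notin\operatorname{col}(Z)$, so $Z'M_{\hat u}Z$ is nonsingular.

The columns of $M_{\hat u}X$ lie in $\operatorname{col}(W)$ and are orthogonal to $\hat u$. By (A.1), the matrix $F=P_ZM_{\hat u}X$ satisfies $F'\hat u=0$. Therefore
$$
Z'M_{\hat u}F=Z'F=Z'M_{\hat u}X.
$$
As the columns of $F$ lie in $\operatorname{col}(Z)$, this and (2.2) give $F=Z\hat\Pi_L=\hat X$. ∎

**Proof of Theorem 3.4.** *The score.* Let
$$
G_n=Z'U/\sqrt n=Z'[u\ \ V]/\sqrt n+[0\ \ Q_nC],
$$
so that $G_n\overset{d}{\to}G$. Since $G_n'Q_n^{-1}G_n=U'P_ZU$, evaluating (3.1) at $(G_n,Q_n,\Sigma_n)$ gives $a=n\hat\alpha$ and, by (2.1), exactly
$$
d_n=f(G_n,Q_n,\Sigma_n). \tag{A.2}
$$
The smallest eigenvalue of a symmetric matrix is continuous, so $f$ is almost surely continuous at $(G,Q,\Sigma)$. Put $\Omega_n^0=n^{-1}\sum_i(u_i-v_i'd_n)^2\tilde z_i\tilde z_i'$. Assumption 3.3 and the continuous mapping theorem give
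$$
(G_n,\ d_n,\ \Omega_n^0)\overset{d}{\to}(G,\ \tilde\beta^*,\ \Omega). \tag{A.3}
$$
Likewise $n\hat\alpha\overset{d}{\to}a$ and $X'(P_Z-\hat\alpha I)X\overset{d}{\to}K_{22}$, so Lemma 3.2 applies with probability tending to one. On that event $M_{\hat X}\hat u=\hat u=u-Xd_n$, and
$$
s_n=\frac{Z_2'\hat u}{\sqrt n}=E_2'G_n\binom{1}{-d_n}. \tag{A.4}
$$

*The variance.* First, $\max_{i\le n}\|z_i\|/\sqrt n\overset{p}{\to}0$. To see this, split the sample into $m$ consecutive blocks with endpoints $\lfloor jn/m\rfloor$. By Assumption 2.1, the sum of $\|z_i\|^2/n$ over each block tends in probability to $\operatorname{tr}(Q)/m$, and $m$ is arbitrary.

Write $\hat\Omega_n=N'N$ and $\Omega_n^0=N_0'N_0$, where $N$ and $N_0$ have rows $\hat u_i\tilde z_i'/\sqrt n$ and $(u_i-v_i'd_n)\tilde z_i'/\sqrt n$. We have $\hat u_i=u_i-v_i'd_n-z_i'Cd_n/\sqrt n$, and $\|\tilde Z_2\|\le\|Z_2\|$ because $M_{\hat X}$ is an orthogonal projector. Hence
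$$
\|N-N_0\|\le\frac{\max_{i\le n}\|z_i\|}{\sqrt n}\;\|Cd_n\|\;\frac{\|Z_2\|}{\sqrt n}=o_p(1).
$$
Since $\|N_0\|^2=\operatorname{tr}\Omega_n^0=O_p(1)$, it follows that $\hat\Omega_n-\Omega_n^0=o_p(1)$.

Together with (A.3) and (A.4), this gives
$$
(s_n,\ \hat\Omega_n)\overset{d}{\to}\big(\Psi_{2,u}-(Q_2'C+\Psi_{2,V})\tilde\beta^*,\ \ \Omega\big).
$$
As $\Omega$ is almost surely nonsingular, the continuous mapping theorem applied to (2.3) gives (3.2). ∎

## B Proof of the supplementary result

**Proof of Proposition 3.6.** *Existence of the inverses.* Since $\Omega_Z$ is positive definite, $G$ has a Lebesgue density. To show that an exceptional set of values of $G$ is null, we may therefore suppose that $\Xi=Q^{-1/2}G\Sigma^{-1/2}$ has independent standard normal entries, taking $\Sigma=I$ here for 2SLS. Almost surely $\Xi$ has full column rank and $\Xi'\Xi$ has distinct eigenvalues, since each exception is the zero set of a nonzero polynomial. Full rank makes $K_{22}$ nonsingular for 2SLS.

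For LIML, $K=\Sigma^{1/2}(\Xi'\Xi-aI)\Sigma^{1/2}$ is positive semidefinite. Its kernel is spanned by $\Sigma^{-1/2}r$, where $r$ is an eigenvector for the smallest eigenvalue of $\Xi'\Xi$. The law of $\Xi$ is invariant under right rotations, so the line through $r$ is uniformly distributed. Thus the first entry of $\Sigma^{-1/2}r$ is almost surely nonzero. A singular $K_{22}$ would give $K$ a null vector with first entry zero, so $K_{22}$ is nonsingular.

For either estimator $R$ has rank $k_x$; for LIML this holds because $I-bb'\Sigma/b'\Sigma b$ has kernel spanned by $b\notin\operatorname{col}(E_X)$. Hence $\tilde\Pi$ has rank $k_x$ and $L$ is defined. Moreover, $R$ depends on $\Xi$ only through $\Xi'\Xi$. By invariance under left rotations,
$$
\operatorname{col}(Q^{1/2}\tilde\Pi)=\operatorname{col}(\Xi\Sigma^{1/2}R)
$$
is a uniformly distributed subspace of dimension $k_x$. Almost surely it meets the fixed $(k_z-k_x)$-dimensional subspace $\operatorname{col}(Q^{1/2}E_2)$ only at zero. Since $Lc=0$ implies $E_2c\in\operatorname{col}(\tilde\Pi)$, the matrix $L$ has full column rank. The right side of (3.4) is therefore positive definite.

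*Convergence.* By (A.2), $(G_n,d_n)\overset{d}{\to}(G,\tilde\beta^*)$, and Lemma 3.2 applies with probability tending to one. Neither fact uses Assumption 3.3. Define $R_n$ and $L_n$ as above, with $(G_n,Q_n,\Sigma_n,d_n)$ in place of $(G,Q,\Sigma,\tilde\beta^*)$. Then $\hat X=P_ZUR_n$, so $\sqrt n\hat\Pi=Q_n^{-1}G_nR_n$ and $\tilde Z_2=ZL_n$.

Each of the three matrices in Assumption 3.3 is thus of the form
$$
L_n'(p'\otimes I_{k_z})\,T_n\,(q\otimes I_{k_z})L_n,\qquad p,q\in\{(1,0')',\ (0,d_n')'\}.
$$
These are functions of $(G_n,Q_n,\Sigma_n,T_n)$ that are almost surely continuous at $(G,Q,\Sigma,\Omega_Z)$. They therefore converge jointly with $G_n$, and hence with $Z'[u\ \ V]/\sqrt n$. Forming $\Omega_1-2\Omega_2+\Omega_3$ gives (3.4). ∎
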